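# An Asymptotic Expansion for the Maximal Deviation of k-Dimensional Density Estimates

Claude

*Autonomous unpublished manuscript*

The maximal normalized deviation of a kernel estimate from its mean over the unit cube is studied for a positive Lipschitz density, a smooth kernel $w$ of bounded support, and any bandwidth $b=n^{-\delta}$ with $0<\delta<1/k$. Its distribution function is shown to have an Edgeworth expansion about that of the corresponding Gaussian maximum, through order $J$ if $w$ has more than $3Jk/2$ continuous derivatives. The limit of every coefficient is found, the zeroth being the law of Rosenblatt (*Ann. Probab.* 1976). If $w$ has $3k+1$ continuous derivatives and $\int w^3\ne0$, the error of the Gaussian approximation is asymptotic to an explicit multiple of $(\log n)^3/(nb^k)$.

*Key words and phrases.* Density estimate, maximal deviation, Edgeworth expansion, Gaussian random field.

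## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$ on $R^k$, a kernel $w$ and a bandwidth $b=n^{-\delta}$, form the estimate

$$f_n(y)=\frac1{nb^k}\sum_{i=1}^n w\Big(\frac{y-X_i}{b}\Big).\tag{1}$$

Our object is the distribution of

$$M_n=\max_{y\in[0,1]^k}\Big(\frac{nb^k}{\lambda f(y)}\Big)^{1/2}|f_n(y)-Ef_n(y)|,\qquad \lambda=\int w^2 .\tag{2}$$

Write $M_n^G$ for the same maximum when the normalized deviation is replaced by the centered Gaussian field with the same covariance. Put

$$N=nb^k,\quad T=1/b,\quad \ell=(2k\log T)^{1/2},\quad d_n=\ell+\ell^{-1}\log(c_w\ell^{k-1}),$$

where $c_w=(2\pi)^{-1/2}\pi^{-k/2}(\det\Sigma)^{1/2}$ and $\Sigma=(2\lambda)^{-1}\int\nabla w\,\nabla w'$. Extending work of Bickel and Rosenblatt [4], Rosenblatt [15, Theorem 2] proved that

$$P[\ell(M_n-d_n)\le x]\to e^{-2e^{-x}}\tag{3}$$

for $f$ and $w$ of class $C^k$, $f>0$, and $\delta<1/(k(k+1))$.

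The strong approximation of Rio [14] extends (3) to $\delta<1/k$. The convergence in (3) is only logarithmic (see Hall [9]), so later work uses approximations that depend on $n$. Konakov and Piterbarg [12] obtained accompanying laws of polynomial accuracy for kernel estimates. Chernozhukov, Chetverikov and Kato [6] compared $M_n$ with $M_n^G$ directly. Cattaneo and Yu [5] coupled the two fields with error $N^{-1/\max(k,2)}$, up to logarithms. For maxima of sums of $n$ bounded vectors with arbitrary covariance, the rate $n^{-1/2}$, up to logarithms, is now known, and symmetry of the summands does not improve it in general [7]. In our problem $N$ plays the part of the sample size, and none of these results goes below $N^{-1/2}$.

Hall [10] brought Edgeworth expansions into the study of confidence bands. The results closest to ours are the expansions for maxima of finitely many coordinates in [11] and [16]. Koike [11] assumes Stein kernels and an invertible covariance matrix, with bounds depending on its least eigenvalue, and he evaluates the first one-sided correction for spherical covariance. The expansion in [16] is about the law for independent coordinates. Here the maximum is over a continuum, and each summand is confined to a $k$-parameter family of functions. We shall nevertheless expand the law of $M_n$ to any order permitted by the smoothness of $w$.

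Two known results are recorded for later use. For the first see [3] and [13].

**THEOREM A.** *Let $U$ be a continuous centered stationary Gaussian field on $R^k$. Suppose that its covariance $\rho$ has bounded support, that $|\rho(y)|<1$ for $y\ne0$, and that $\rho(y)=1-y'\Sigma y+o(|y|^2)$ with $\Sigma$ nonsingular. Put $\psi(v)=c_wv^{k-1}e^{-v^2/2}$. If $B$ is a finite union of nondegenerate closed boxes, then*

$$P[\max_BU>v]\sim\operatorname{vol}(B)\,\psi(v)\qquad(v\to\infty).$$

*If $T,v\to\infty$ and $T^k\psi(v)\to\Lambda\in(0,\infty)$, then $P[\max_{[0,T]^k}U\le v]\to e^{-\Lambda}$ and $P[\max_{[0,T]^k}|U|\le v]\to e^{-2\Lambda}$.*

The second is due to Ehrhard [8]. In it $\Phi$ is the standard normal distribution function.

**THEOREM B.** *If $V$ is a Gaussian element of a separable Banach space and $M$ is a continuous convex function, then $v\mapsto\Phi^{-1}(P[M(V)\le v])$ is concave.*

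Our assumptions are the following.

**C₁.** The density $f$ is positive and Lipschitz on a neighborhood of $[0,1]^k$, and $0<\delta<1/k$.

**C₂.** The kernel $w$ is not identically zero, has bounded support, and has continuous derivatives up to order $m\ge1$.

Let $\kappa=\lambda^{-3/2}\int w^3$. The first correction to the Gaussian approximation is as follows.

**THEOREM 1.** *Assume C₁ and C₂ with $m\ge3k+1$, and let $I=\int_{[0,1]^k}1/f$. Uniformly in $x$,*

$$P[\ell(M_n-d_n)\le x]=P[\ell(M^G_n-d_n)\le x]-\frac{(k\delta\log n)^3}{9\,nb^k}\Big\{2\kappa^2I\,e^{-x}e^{-2e^{-x}}+o(1)\Big\}.\tag{4}$$

*Hence, if $\kappa\neq0$, as it is for every nonnegative kernel,*

$$\sup_u\big|P[M_n\le u]-P[M_n^G\le u]\big|\sim\frac{\kappa^2I}{9e}\,\frac{(k\delta\log n)^3}{nb^k}.$$

*If $N(b+b^{k/2})$ is bounded, $M_n^G$ may be replaced by $\max_{[0,T]^k}|U|$, where $U$ is the centered stationary Gaussian field with covariance $\lambda^{-1}\int w(y+s)w(s)\,ds$.*

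This will follow from the general expansion, Theorem 2, which is stated at the end of its derivation. We first replace the kernel by a continuous piecewise polynomial. We then show that the probability of staying below a level is a smooth function of a drift added to the field, and that drifts at distant places interact only slightly. After that the expansion follows from Taylor's formula, in the manner of Bergström [2]. The splitting of a smooth component from a block of observations, used in Lemma 3, is a classical device (see [1]).

From now on fix an integer $J\ge0$, and assume C₁ and C₂ with $m>3Jk/2$. We take $n$ large. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, such as the order of a derivative, but not on $n$, the level or the locations involved. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. Distances in $R^k$ and the norm $\|\cdot\|$ are those of the supremum norm.

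*The fields.* Put $Z_i=X_i/b$, $\phi(s)=f(bs)$ and $Q=[0,T]^k$. Let $Z$ denote a copy of $Z_1$; its density is $T^{-k}\phi$. Choose an integer $R$ with $w(y)=0$ for $|y|\ge R-1$, and let $Q^+=[-R,\lceil T\rceil+R]^k$. By C₁, $c\le\phi\le C$ on $Q^+$ and $P[Z\notin Q^+]\ge c$. For $y\in Q$ define

$$K_s(y)=K(y,s)=\frac{w(y-s)}{(\lambda\phi(y))^{1/2}},\qquad Y=N^{-1/2}\sum_{i=1}^n(K_{Z_i}-EK_Z).$$

Let $W$ be Gaussian white noise with variance measure $\phi(s)\,ds$, independent of the sample, and set

$$V(y)=W(K(y,\cdot)),\qquad G=V-W(1)\,EK_Z,\qquad U(y)=W\big(w(y-\cdot)(\lambda\phi)^{-1/2}\big).$$

Then $G$ has the covariance of $Y$, and $U$ is the field of Theorem 1. Theorem A applies to $U$, because a nonzero function of bounded support is neither constant in any direction nor proportional to a proper translate of itself.

We treat one-sided and two-sided maxima together. Let $\mathcal S$ be $\{1\}$ or $\{1,-1\}$, and put

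$$M_B(g)=\sup\{\sigma g(y):y\in B,\ \sigma\in\mathcal S\},\qquad M=M_Q .$$

In the two-sided case $M(Y)=M_n$ and $M(G)=M_n^G$.

Choose $\beta$ with $Jk/(2m)<\beta<1/3$, and an integer $L$ with $\nu:=2^{Lk}\asymp N^\beta$. With $\tau=2^{-Lm}$ we have

$$\nu^3/N\le n^{-c},\qquad \tau\le n^{-c}N^{-J/2}.\tag{5}$$

A *cell* is a closed cube of the grid $2^{-L}\mathbb Z^k$. Let $\mathcal P$ be the space of polynomials of degree at most $m$ in each variable. On each cell let $\tilde K(y,\cdot)\in\mathcal P$ interpolate $K(y,\cdot)$ at the $(m+1)^k$ equally spaced nodes, vertices included. The values on a face depend only on the nodes in that face, so $\tilde K$ is continuous in $s$.

Moreover $|\tilde K-K|\le C\tau$. Both kernels are uniformly Lipschitz in $y$ and vanish for $|y-s|\ge R$. The functions $\tilde K_s$ span a finite-dimensional space $\mathcal E$. Define $\tilde Y,\tilde V,\tilde G$ by using $\tilde K$ in place of $K$.

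We need a standard maximal inequality. Suppose that a kernel is bounded by $a\ge n^{-C}$ and is $n^C$-Lipschitz in a finite-dimensional parameter of norm at most $n^C$. Suppose also that, for each value of the parameter, it is supported in a subset of $Q^+$ of bounded volume. Then the fields formed from it like $Y$, $V$ and $G$, with at most $n$ summands, are bounded by $a\ell^2$ except with negligible probability. This follows from Bernstein's inequality on a net of polynomial size, and from the inequalities of Dudley and Borell. In particular, except with negligible probability,

$$\begin{gathered}\|Y-\tilde Y\|+\|V-\tilde V\|+\|G-\tilde G\|+\tau\|\tilde V\|+\tau\|\tilde G\|\le C\ell^2\tau,\\ \|G-V\|+\|V-U\|\le C\ell^2(b+b^{k/2}).\end{gathered}\tag{6}$$

*Levels and clusters.* Until Theorem 2 the level is

$$u=d_n+x/\ell,\qquad -3\log\ell\le x\le(J+1)\log n .\tag{7}$$

Put $\Lambda=T^k\psi(u)$. It decreases in $x$, and it equals $e^{-x}+o(1)$ for bounded $x$. It is of order $\ell^3$ at the left end of (7), and lies between $n^{-C}$ and $Cn^{-J-1}$ at the right end. Also $u\asymp\ell$, so that $\psi(u+O(1/\ell))\asymp\psi(u)$. With a sufficiently small $c$, let

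$$\omega=\Lambda e^{-c\Lambda}+n^{-J-1}.$$

Let $\tilde u$ be either of the numbers $u\pm\ell^3\tau$, and let $t_0=(1+\tau^2)^{1/2}$. Define

$$F(g)=1\{M(g)\le u\},\qquad \tilde F(g)=1\{M(g)\le\tilde u\},$$

$$\Psi(h)=EF(G+h),\qquad\tilde\Psi(h)=E\tilde F(t_0\tilde G+h).$$

Write $\Delta_hF(g)=F(g+h)-F(g)$. If $h_1,\dots,h_q$ vanish off disjoint sets $B_1,\dots,B_q$, then

$$\Delta_{h_1}\cdots\Delta_{h_q}F(g)=1\{M_{Q\setminus\cup B_i}(g)\le u\}\prod_{i=1}^q\Big(1\{M_{B_i}(g)>u\}-1\{M_{B_i}(g+h_i)>u\}\Big).\tag{8}$$

The $i$th factor vanishes unless $|M_{B_i}(g)-u|\le\|h_i\|$.

For $s\in Q^+$ let $B_s=\{y\in Q:|y-s|\le R+2\}$. This is a box with sides between $1$ and $C$. Given $s_1,\dots,s_r\in Q^+$, possibly with repetitions, join two of them when their distance is at most $6R+5$. Call the connected components *clusters*, and let $q=q(s_1,\dots,s_r)$ be their number. Boxes $B_s$ from different clusters are more than $4R+1$ apart. The configurations with $q$ clusters have volume $O(T^{kq})$, so

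$$E\big[T^{-kq(Z_1,\dots,Z_i)};\ Z_1,\dots,Z_i\in Q^+\big]\le CT^{-ki}.\tag{9}$$

**LEMMA 1.** *Let $\Gamma$ be $G$ or $t_0\tilde G$. Let $B_1,\dots,B_q$, $q\ge0$, be boxes in $Q$ with sides between $1$ and $C$, more than $2R$ apart. If $|v-u|$, $\|h\|$, $\eta$ and the $\eta_i$ are $O(1/\ell)$, then*

$$P\big[|M_{B_i}(\Gamma+h)-v|\le\eta_i\text{ for all }i,\ M(\Gamma)\le u+C/\ell\big]\le Ce^{-c\Lambda}\prod_{i=1}^q(\eta_i\ell\Lambda T^{-k}).\tag{10}$$

*If the boxes are more than $4R+1$ apart, then also*

$$P\big[M_{B_i}(\Gamma)\ge u-C/\ell\text{ for all }i,\ |M(\Gamma+h)-v|\le\eta\big]\le C\eta\ell T^{-kq}.\tag{11}$$

PROOF. Let $V'$ be $V$ or $t_0\tilde V$, respectively. The law of $\Gamma$ is that of $V'$ given $W(1)=0$. The part of $W(1)$ coming from outside $Q^+$ is independent of the noise in $Q^+$ and carries at least a fixed fraction of the variance. Bayes' formula therefore gives $P[\Gamma\in\cdot\,]\le CP[V'\in\cdot\,]$, and it suffices to prove (10) for $V'$.

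By (6) and Theorem A,

$$P[M_B(V'+h)>v]\asymp\Lambda T^{-k}\tag{12}$$

for each box $B$ of the stated size. The function $\varphi(a)=\Phi^{-1}(P[M_B(V'+h)\le a])$ is concave by Theorem B. By (6) it is nonnegative at some constant $a_0\ge1$. Looking at a single point of $B$ shows that $\varphi(a)\le2(a+1)$ for $a\ge0$. Thus $\varphi'\le C$ beyond $2a_0$. Within $O(1/\ell)$ of $u$, the variable $M_B(V'+h)$ consequently has a density at most

$$C\Phi'(\varphi)\le C(1+\varphi)(1-\Phi(\varphi))\le C\ell\Lambda T^{-k}.$$

The restrictions of $V'$ to sets more than $2R$ apart are independent. Choose $cT^k$ unit cubes that are this far from each other and from the $B_i$. By (12), the chance that none has a maximum above $u+C/\ell$ is at most $e^{-c\Lambda}$. This proves (10).

For (11), cover $Q$ by $O(T^k)$ unit cubes contained in $Q$. On the event in question, one of them, $B$, satisfies $|M_B(\Gamma+h)-v|\le\eta$. If $B$ is more than $2R$ from every $B_i$, apply (10) to $B,B_1,\dots,B_q$, with $\eta_i=C/\ell$ for the $B_i$. Each of the $O(1)$ remaining cubes is within $2R$ of exactly one $B_i$; omit that box and apply (10) again. Summing over $B$ gives (11). ∎

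*Derivatives of the Gaussian probability.* Let $\partial_s$ and $\tilde\partial_s$ denote differentiation in the directions $K_s$ and $\tilde K_s$. Both are zero for $s\notin Q^+$. The function $K_s$ need not lie in the Cameron–Martin space of $G$, so the existence of these derivatives is part of the next assertion.

**LEMMA 2.** *Let $s_1,\dots,s_r\in Q^+$ form $q$ clusters. For $1\le r\le3J+1$ and $\|h\|=O(1/\ell)$, the following derivative exists, is continuous in $h$, and satisfies*

$$|\partial_{s_1}\cdots\partial_{s_r}\Psi(h)|\le C\omega\ell^rT^{-kq}.\tag{13}$$

*For every fixed $r\ge1$,*

$$|\tilde\partial_{s_1}\cdots\tilde\partial_{s_r}\tilde\Psi(0)|\le\ell^C(1+\tau\nu^{r/2})T^{-kq}.\tag{14}$$

PROOF. Given $s$, choose nested closed dyadic cubes in $Q^+$ that contain $s$ and have sides $2^{-j}$, $j\ge0$. Let $p_j$ vanish off the $j$th cube, agree on it with a member of $\mathcal P$, and satisfy $\int p_jg=g(s)$ for all $g\in\mathcal P$. By scaling, $|p_j|\le C2^{jk}$. Put

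$$K_{s,j}=\int K_t\,p_j(t)\,dt,\qquad e_{s,j}=K_{s,j}-K_{s,j-1},\qquad K_{s,-1}=0 .$$

These functions vanish off $B_s$, and Taylor's formula gives $\|K_{s,j}-K_s\|\le C2^{-jm}$.

Let $g_j$ equal $p_j/\phi$ on $Q^+$ and $-1/\int_{R^k\setminus Q^+}\phi$ elsewhere. Then $\int g_j\phi=0$, and so $E[G(y)W(g_j)]=K_{s,j}(y)$. Writing $|\cdot|_*$ for the Cameron–Martin norm, we conclude that

$$\|e_{s,j}\|\le C2^{-jm},\qquad |e_{s,j}|_*+|K_{s,j}|_*\le C2^{jk/2}.\tag{15}$$

Differentiating a Gaussian expectation in Cameron–Martin directions $e_1,\dots,e_i$ inserts $\prod|e_l|_*$ times a Wick product of $i$ standard normal variables. Separate the event that one of these exceeds $a\ge1$ in modulus. For measurable $|\Theta|\le1$ this gives

$$|\partial_{e_1}\cdots\partial_{e_i}E\Theta(G+h)|\le C\big(a^iE|\Theta(G+h)|+e^{-a^2/4}\big)\prod_{l\le i}|e_l|_* .\tag{16}$$

Now take $e_i=e_{s_i,j_i}$ and $j=\max j_i$. Renumber so that $j_1=j$ and $s_1,\dots,s_q$ represent the clusters. We claim that

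$$|\partial_{e_1}\cdots\partial_{e_r}\Psi(h)|\le C\omega\ell^rT^{-kq}(1+j)^r\,2^{j\{(r-1)k/2-m\}}.\tag{17}$$

Replace $\partial_{e_i}$ by $\theta^{-1}\Delta_{\theta e_i}$ for $i\le q$, where $\theta=(n2^j)^{-C_1}$. By (16) the error is at most $C\theta2^{j(r+1)k/2}$, which is below the right side of (17) if $C_1$ is large.

Apply (16) to the other $r-q$ derivatives, with $\Theta=\Delta_{\theta e_1}\cdots\Delta_{\theta e_q}F$ and $a=C_2\ell(1+j)$. By (8) and (10),

$$E|\Theta(G+h)|\le C\omega\prod_{i\le q}(\theta\|e_i\|\ell T^{-k}).$$

For large $C_2$ the contribution of $e^{-a^2/4}$ is again below the right side of (17). Using (15), and in particular $\|e_1\|\le C2^{-jm}$, we obtain (17).

If $r\le3J+1$, then $(r-1)k/2<m$, so (17) is summable over $j_1,\dots,j_r$. Each derivative in (17) is continuous in $h$, since $P[M(G+h)=u]=0$ by (11). Hence the functions $z\mapsto\Psi(h+\sum z_iK_{s_i,j})$ converge as $j\to\infty$, uniformly near $z=0$, together with their derivatives up to order $3J+1$. This proves the first assertion.

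The construction applies equally to $\tilde K$ and $t_0\tilde G$ for $j\le L$, because $|\tilde K-K|\le C2^{-Lm}$. It terminates, since $\tilde K_{s,L}=\tilde K_s$. Summing (17) over $j_i\le L$ gives (14). ∎

The proof also shows that $\tilde K_s$ has Cameron–Martin norm $O(\nu^{1/2})$ for $\tilde G$. In particular $\tilde G$ is nondegenerate on $\mathcal E$.

*Derivatives for the sample.* By a *hybrid* we mean a field

$$H=N^{-1/2}\sum_{i\le n'}(\tilde K_{Z_i}-E\tilde K_Z)+t\tilde G,$$

where $0\le n'\le n$, $t\ge\tau$ and $|n'/n+t^2-1|\le\tau^2+C/n$. Put $\Psi_H(h)=E\tilde F(H+h)$ for $h\in\mathcal E$. When $t$ is small, smoothness has to come from the sample. The numbers of points in the cells are lattice variables, and the continuity of $\tilde K$ across faces is what removes their effect.

**LEMMA 3.** *For every fixed $r$, every hybrid and all $h\in\mathcal E$,*

$$|\tilde\partial_{s_1}\cdots\tilde\partial_{s_r}\Psi_H(h)|\le C\nu^{r/2}.$$

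PROOF. If $t^2\ge1/3$, use (16) conditionally on the sample. Otherwise $n'\ge n/2$.

Put $v_s=N^{-1/2}\tilde K_s$ and $\eta=(\nu/N)^{1/2}\le n^{-c}$. Call the law $\mu$ of $\sum_{i\le n'}v_{Z_i}+t\tilde G$ *admissible* if $cn\le n'\le n$ and $t\ge c\tau$. Such a law is the convolution of any fixed number of admissible laws, with a smaller $c$. Let $\nabla_s$ denote differentiation along $v_s$, let $\mathsf S_s$ denote translation by $v_s$, and let $\|\cdot\|_1$ be total variation. Since different derivatives can be placed on different convolution factors, it suffices to prove that

$$\|\nabla_s\mu\|_1\le C\eta\tag{18}$$

for admissible $\mu$. The Gaussian factor alone gives the bound $n^C$. Hence events of negligible probability concerning the sample may be discarded.

(a) *If $s,s'$ lie in one cell of $Q^+$, then $\|(\nabla_s-\nabla_{s'})\mu\|_1\le C\eta$.*

Rescale the cell to the unit cube, and let $\mathbf m(s)\in R^d$ list the $d=(m+1)^k-1$ nonconstant monomials of $\mathcal P$. On the cell, $v_s$ is an affine function of $\mathbf m(s)$. Except with negligible probability the cell contains at least $c\eta^{-2}$ points. Given which points these are, they are independent with rescaled density at least $c$.

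The partial derivatives of $\mathbf m$ at interior points span $R^d$, because a polynomial with zero gradient is constant. So the map $(y_1,\dots,y_d)\mapsto\sum\mathbf m(y_i)$ has full rank at some interior point. The law of the sum of $\mathbf m$ over a block of $d$ points therefore dominates a fixed multiple of Lebesgue measure on a fixed ball. It thus dominates $c\mu_0$, where $\mu_0$ is a fixed smooth probability density with finite Fisher information.

Represent each block sum as a mixture with component $\mu_0$. Except with negligible probability, at least $a=\lceil c\eta^{-2}\rceil$ blocks use this component. The score of $\mu_0^{*a}$ is the conditional expectation of the average of $a$ independent centered scores. Hence its derivative in the bounded direction $\mathbf m(s)-\mathbf m(s')$ has total variation $O(a^{-1/2})$. Affine maps and convolution with probability laws do not increase total variation, and (a) follows.

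(b) *For $s\in Q^+$, $\|(\mathsf S_s-1)\mu\|_1\le C\eta$.*

Fix a cell of $Q^+$ containing $s$, and condition on the points that fall in the rest of $Q^+$. Points outside $Q^+$ contribute zero. Since $P[Z\notin Q^+]\ge c$, the count in the cell is binomial with variance at least $c\eta^{-2}$, except with negligible probability. Shifting this count by one changes its law by $O(\eta)$. Thus adding one more point, drawn from the conditional law in the cell, changes $\mu$ by $O(\eta)$. By (a), moving that point to $s$ costs another $O(\eta)$.

Factoring $\mu$, we deduce from (a) and (b) that for every fixed integer $a\ge1$,

$$\|(\nabla_s-\nabla_{s'})^a\mu\|_1+\|(\mathsf S_s-1)^a\mu\|_1\le C\eta^a.\tag{19}$$

(c) *Passage from differences to derivatives.*

For $\theta$ in the dual of $\mathcal E$ put $\theta_s=\theta(v_s)$. Suppose that $g$ is the Fourier transform of a fixed finite measure on $R^2$. Multiplying a characteristic function by $g(\theta_s,\theta_{s'})$ amounts to convolution with a linear image of that measure. This operation, written $g(\theta_s,\theta_{s'})\mu$, is bounded in total variation uniformly in $n,s,s'$.

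Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and zero off $[-2,2]$. For $s,s'$ in one cell put $\vartheta=\theta_s-\theta_{s'}$, and write

$$\chi(\theta_s)-\chi(\theta_{s'})=\{\chi(\theta_s)-\chi(\theta_{s'})\}\chi(8\vartheta)+\{\chi(\theta_s)-\chi(\theta_{s'})\}\{1-\chi(8\vartheta)\}.$$

The first term is supported where $3/4\le|\theta_s|\le9/4$ and $|\vartheta|\le1/4$. It is therefore $(e^{i\theta_s}-1)^a$ times a smooth function of compact support. In the second term, $\{1-\chi(8\vartheta)\}/\vartheta^a$ and its derivative are in $L^2(R)$, so this quotient is the Fourier transform of an integrable function. Since $a$ is arbitrary, (19) shows that $\|\{\chi(\theta_s)-\chi(\theta_{s'})\}\mu\|_1$ is negligible.

Any $s\in Q^+$ can be joined to the boundary of $Q^+$ in at most $n^C$ steps, each within one closed cell. On that boundary $v_{s'}=0$, so $\chi(\theta_{s'})=1$. Summing along the chain shows that $\|\{1-\chi(\theta_s)\}\mu\|_1$ is negligible. So is $\|\nabla_s\{1-\chi(\theta_s)\}\mu\|_1$, as one sees by placing $\nabla_s$ on a separate admissible factor.

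Finally, $\theta\chi(\theta)/(e^{i\theta}-1)$ is a smooth function of compact support on $R$. By (b),

$$\|\nabla_s\chi(\theta_s)\mu\|_1\le C\|(\mathsf S_s-1)\mu\|_1\le C\eta .$$

This proves (18). ∎

The next lemma adds a factor $T^{-k}$ for each cluster. It also measures the effect of the interpolation.

**LEMMA 4.** *Fix $\alpha>0$, and let $s_1,\dots,s_r\in Q^+$ form $q$ clusters. For every hybrid and every $h\in\mathcal E$ with $\|h\|\le1/\ell$,*

$$|\tilde\partial_{s_1}\cdots\tilde\partial_{s_r}\Psi_H(h)|\le Cn^\alpha\nu^{r/2}T^{-kq}.\tag{20}$$

*If $0\le r\le3J$, then*

$$|\tilde\partial_{s_1}\cdots\tilde\partial_{s_r}\tilde\Psi(0)-\partial_{s_1}\cdots\partial_{s_r}\Psi(0)|\le Cn^\alpha\tau\nu^{r/2}T^{-kq}.\tag{21}$$

PROOF. The case $r=0$ follows from (6) and (11). Let $r\ge1$, let $s_1,\dots,s_q$ represent the clusters, and put $\theta=\nu^{-1/2}n^{-\alpha/(2r)}$. For any integer $a\ge1$ there are constants $c_l$ such that, for smooth $g$ on $R$,

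$$g'(0)=\theta^{-1}\sum_{l=1}^ac_l\{g(l\theta)-g(0)\}+O(\theta^a\|g^{(a+1)}\|).$$

Apply this to each derivative in (20). By Lemma 3 the error is $O(\nu^{r/2}n^{-a\alpha/(2r)})$, which is below $\tau T^{-kq}$ for large $a$.

What remains is $\theta^{-r}$ times a fixed linear combination of expectations of $r$-fold differences of $\tilde F$. By (8), applied in the representative directions, each difference vanishes unless

$$M_{B_{s_i}}(H)\ge u-C/\ell\quad\text{for all }i\le q.\tag{22}$$

By the maximal inequality, $H$ oscillates by $O(1/\ell)$ over distances $\ell^{-3}$, except with negligible probability. So (22) entails $\sum_{i\le q}\sigma_iH(y_i)\ge qu-C/\ell$ for one of at most $\ell^C$ choices of signs and grid points $y_i\in B_{s_i}$.

The functions $\tilde K(y_i,\cdot)$ have disjoint supports, so this sum has variance at most $q+n^{-c}$. Its non-Gaussian summands are $O(N^{-1/2})$. Its moment generating function at $u$ is therefore at most $\exp\{qu^2/2+o(1)\}$. Thus (22) has probability at most $\ell^Ce^{-qu^2/2}\le\ell^CT^{-kq}$, which proves (20).

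For (21), first replace the directions $K_{s_i}$ by $K_{s_i,L}$. By (17), summed over $j>L$, this costs at most $\ell^C\tau\nu^{r/2}T^{-kq}$. In the new directions, derivatives of $\Psi$ of any order $r'$ are $O(\nu^{r'/2})$ by (15) and (16). So the same difference formula applies to both terms of (21).

We are left with comparing corresponding $r$-fold differences of $\tilde F$ at $t_0\tilde G$ and of $F$ at $G$. On the event (6), both vanish unless (22) holds with $G$ in place of $H$. Their difference is a signed sum of $2^r$ terms $\tilde F(t_0\tilde G+\tilde h)-F(G+h)$, where $\|h\|\le1/\ell$ and $\|\tilde h-h\|\le C\tau$. Such a term vanishes unless $|M(G+h)-u|\le C\ell^3\tau$. By (11), the two requirements hold together with probability $O(\ell^4\tau T^{-kq})$. Multiplying by $\theta^{-r}$ gives (21). ∎

*The expansion.* Introduce the commuting operators

$$\mathsf D_r=\frac{N^{-r/2}}{r!}\,E(\partial_Z-E\partial_Z)^r,\qquad r\ge2 .$$

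Products are understood by multiplying out, with an independent copy of $Z$ for each expectation. On functions defined on $\mathcal E$, including $\tilde\Psi$, we use $\tilde\partial$ in place of $\partial$.

Consider the formal Edgeworth series. With $\mathsf A=1+\sum_{r\ge2}\mathsf D_r$ and $\mathsf B=e^{\mathsf D_2}$, it is

$$\mathsf A^n\mathsf B^{-n}=\sum_{p\ge0}\binom np(\mathsf A-\mathsf B)^p\mathsf B^{-p}.\tag{23}$$

Every term of $\mathsf A-\mathsf B$ has at least three derivatives. So each monomial $n^a\mathsf D_{r_1}\cdots\mathsf D_{r_i}$ in (23) has $a\le i$ and $r:=\sum r_l\ge3a$. Call $j=r-2a$ its *order*, and note that $r\le3j$. Let $\mathsf P_j$ be the sum of the terms of order $j$. Thus

$$\mathsf P_0=1,\qquad\mathsf P_1=n\mathsf D_3,\qquad\mathsf P_2=n\mathsf D_4-\tfrac12n\mathsf D_2^2+\tfrac12n^2\mathsf D_3^2 .$$

When a monomial is multiplied out, each resulting derivative involves at least $i$ independent points. By (9) and $n=NT^k$, we obtain the following rule:

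$$\text{if }|\partial_{s_1}\cdots\partial_{s_r}g|\le\Xi\,T^{-kq}\text{ for all }s_1,\dots,s_r,\quad\text{then }|n^a\mathsf D_{r_1}\cdots\mathsf D_{r_i}g|\le C\,\Xi\,N^{-j/2}.\tag{24}$$

**LEMMA 5.** *Uniformly in the range (7),*

$$P[M(Y)\le u]=\sum_{j=0}^J\mathsf P_j\Psi(0)+O(n^{-c}N^{-J/2}).\tag{25}$$

PROOF. On $\mathcal E$, realize the formal operators as

$$\mathsf Ag(h)=Eg\big(h+N^{-1/2}(\tilde K_Z-E\tilde K_Z)\big),\qquad\mathsf Bg(h)=Eg(h+n^{-1/2}\tilde G).$$

Their Taylor series are those given above. Let $F_\tau(h)=E\tilde F(h+\tau\tilde G)$. Then $\mathsf B^nF_\tau=\tilde\Psi$ and $\mathsf A^nF_\tau(0)=P[M(\tilde Y+\tau\tilde G)\le\tilde u]$.

By (5) we can fix $p_0>J$ with $n(\nu^3/N)^{p_0/2}\le n^{-J-1}$. Apply to $F_\tau$ the identity

$$\mathsf A^n=\sum_{p<p_0}\binom np(\mathsf A-\mathsf B)^p\mathsf B^{n-p}+p_0\binom n{p_0}(\mathsf A-\mathsf B)^{p_0}\int_0^1(1-\theta)^{p_0-1}\{\theta\mathsf A+(1-\theta)\mathsf B\}^{n-p_0}d\theta .$$

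The integral, applied to $F_\tau$, is a mixture of functions $\Psi_H$ with total weight $1/p_0$. Expand every factor $\mathsf A-\mathsf B$ by Taylor's formula with integral remainder. In the finite sum, also expand $\mathsf B^{n-p}F_\tau$ about $\tilde\Psi$ in the variance parameter. Carry each expansion far enough that its remainder contains at least $3p_0$ derivatives.

A remainder has the form of the corresponding monomial, except that the argument is shifted by $O(N^{-1/2})$ or $t^2$ is changed by $O(1/n)$. The bound (20) is uniform under such changes. By (20) with $\alpha=1$, and (24), every term with $r\ge3p_0$ derivatives is at most

$$Cn\nu^{r/2}N^{-j/2}\le Cn(\nu^3/N)^{r/6}\le Cn^{-J-1}.$$

This accounts for all the remainders and for the whole integral term. The terms left are exactly the monomials of (23) with $r<3p_0$, applied to $\tilde\Psi$ at $0$. They include all those of order at most $J$.

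For each of them $\nu^{r/2}N^{-j/2}\le1$. By (14) and (24), those of order $j>J$ contribute at most $\ell^C(N^{-(J+1)/2}+\tau)$. By (21) and (24), the tildes may be removed from the others at a cost $O(n^\alpha\tau)$. For small $\alpha$, (5) shows that both errors are $O(n^{-c}N^{-J/2})$.

Thus both probabilities $P[M(\tilde Y+\tau\tilde G)\le u\pm\ell^3\tau]$ are given by the right side of (25). By (6) they enclose $P[M(Y)\le u]$, up to a negligible error. ∎

*The coefficients.* For $0\le j\le J$ and $x$ in the range (7), define

$$A_j(b,x)=N^{j/2}\ell^{-3j}\,\mathsf P_j\Psi(0).\tag{26}$$

Since $n^aN^{-r/2}=T^{ka}N^{-j/2}$, this expression involves $n$ only through $b$. For $x$ outside (7), put $A_0=P[M(G)\le d_n+x/\ell]$ and $A_j=0$ for $j\ge1$. Define $a_j(x)$ by

$$\sum_{j\ge0}a_j(x)z^j=\exp\Big\{-e^{-x}\sum_{\sigma\in\mathcal S}\int_{[0,1]^k}\exp\Big(\frac{\sigma\kappa z}{6f(y)^{1/2}}\Big)dy\Big\}.\tag{27}$$

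**LEMMA 6.** *For $0\le j\le J$, $A_j(b,x)\to a_j(x)$ uniformly in $x\in R$.*

PROOF. The case $j=0$ follows from (6) and Theorem A. For $j\ge1$, (13) and (24) give $|A_j|\le C\omega$. Since $a_j$ vanishes at $\pm\infty$, it suffices to treat bounded $x$.

The only term of $\mathsf P_j$ with $3j$ derivatives is $(n\mathsf D_3)^j/j!$. The others contribute $O(1/\ell)$ to $A_j$. Within that term, any use of the centering $E\partial_Z$ brings in an additional independent point and contributes $O(T^{-k})$. Hence

$$A_j=\frac{\ell^{-3j}}{6^jj!}\int_{(Q^+)^j}\partial_{s_1}^3\cdots\partial_{s_j}^3\Psi(0)\prod_i\phi(s_i)\,ds_i+o(1).\tag{28}$$

Fix $s_1,\dots,s_j$, and let $O_1,\dots,O_q$ be the unions of the boxes $B_s$ over the separate clusters. We first show that, uniformly in the points and in functions $g_i$ with bounded norms and Lipschitz constants,

$$\begin{aligned}&P\big[M_{O_i}(G+g_i/\ell)>u\text{ for all }i,\ M_{Q\setminus\cup O_i}(G)\le u\big]\\&\qquad=T^{-kq}\Big\{a_0(x)\prod_{i=1}^q\Big(e^{-x}\sum_\sigma\int_{O_i}e^{\sigma g_i}\Big)+o(1)\Big\}.\end{aligned}\tag{29}$$

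By (6) we may replace $G$ by $U$, altering the levels by $O(n^{-c})$ in either direction. Such alterations do not affect what follows.

Inner and outer approximation by cubes of a fixed fine grid shows that $P[\max_BU>v]=\psi(v)\{\operatorname{vol}B+o(1)\}$, uniformly over unions $B$ of boundedly many boxes with bounded total diameter. For two such sets whose overlap has volume zero, inclusion and exclusion then shows that both maxima exceed $v$ with probability $o(\psi(v))$. Exceedances by both $U$ and $-U$ in a bounded set also have probability $o(\psi(v))$. This follows from Borell's inequality for $U(y)-U(y')$, whose variance is bounded away from $4$. Both statements persist for levels that differ by $O(1/\ell)$, as one sees by lowering them to a common level.

Cut $O_i$ into small boxes on which $g_i$ is nearly constant, and use $T^k\psi(u-a/\ell)=e^{a-x}+o(1)$ for bounded $a$. This gives

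$$T^kP[M_{O_i}(U+g_i/\ell)>u]=e^{-x}\sum_\sigma\int_{O_i}e^{\sigma g_i}+o(1).$$

Moreover, this event and an exceedance in the collar of width $2R$ around $O_i$ occur together with probability $o(T^{-k})$. The field on $O_i$ and its collar is independent of the field on the other sets $O_l$. So the collars may be deleted from $Q\setminus\bigcup O_i$ at a cost $o(T^{-kq})$. The $q+1$ events are then independent, and the last has probability $a_0(x)+o(1)$ by Theorem A. This proves (29).

Now put

$$\Pi(g)=\exp\Big\{-e^{-x}T^{-k}\sum_\sigma\int_Qe^{\sigma g}\Big\}.$$

For $z\in[-1,1]^j$, let $g_i$ be the sum of $z_lK_{s_l}$ over the $i$th cluster. By (8) and (29),

$$\Delta_{g_1/\ell}\cdots\Delta_{g_q/\ell}\Psi(0)=T^{-kq}\Big\{a_0(x)\prod_i\Big(e^{-x}\sum_\sigma\int_Q(1-e^{\sigma g_i})\Big)+o(1)\Big\}.$$

Since the $g_i$ have disjoint supports, $\Delta_{g_1}\cdots\Delta_{g_q}\Pi(0)$ has the same form. Consider the function

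$$z\mapsto T^{kq}\Big\{\Psi\Big(\sum_lz_lK_{s_l}/\ell\Big)-\Pi\Big(\sum_lz_lK_{s_l}\Big)\Big\}.$$

We have shown that it is $o(1)$ plus terms each of which is free of at least one $z_l$. So its mixed difference of order three in every variable, with a fixed step $\theta\le1/3$, tends to zero. Its derivatives of order $3j+1$ that involve every variable are bounded, by (13) and direct differentiation of $\Pi$. Letting $n\to\infty$ and then $\theta\to0$, we find, uniformly in the points,

$$\ell^{-3j}\partial^3_{s_1}\cdots\partial^3_{s_j}\Psi(0)=\partial^3_{s_1}\cdots\partial^3_{s_j}\Pi(0)+o(T^{-kq}).$$

By (9), the error contributes $o(1)$ to (28).

Expand the derivative of $\Pi$ by Faà di Bruno's formula, as a sum over partitions of the $3j$ differentiations. A block contributes $O(T^{-k})$, and contributes zero unless its points are within $2R$ of each other. Each group of points linked through blocks ranges over a set of volume $O(T^k)$. After integration, therefore, only those partitions survive in which each linked group is a single block. These are the partitions of the $j$ triples.

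Uniformly in $y$ we have $\int K(y,s)^3\phi(s)\,ds=\kappa\phi(y)^{-1/2}+O(b)$. So a block of $i$ triples contributes, in the limit,

$$-e^{-x}\sum_\sigma\int_{[0,1]^k}(\sigma\kappa f^{-1/2})^i .$$

Multiply over the blocks, sum over the partitions, and include the factor $\Pi(0)=a_0(x)$. By Faà di Bruno's formula applied to (27), the result is $6^jj!\,a_j(x)$. ∎

It remains to remove the restriction (7). At both ends of that range $\omega=O(n^{-J-1})$, so $A_j=O(n^{-J-1})$ for $j\ge1$. At the left end $A_0$ is negligible, by (10) with $q=0$. At the right end $1-A_0=O(n^{-J-1})$, by (12) and a union bound. By monotonicity of distribution functions, (25) extends to all real $x$.

In the two-sided case $\Psi$ is even. A monomial of order $j$ has $r\equiv j\pmod2$ derivatives, so the odd coefficients vanish. We have proved the following.

**THEOREM 2.** *Let $J\ge0$ be an integer, and assume C₁ and C₂ with $m>3Jk/2$. There is $c>0$ such that, uniformly in $x\in R$,*

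$$P[\ell(M_n-d_n)\le x]=\sum_{j=0}^J\Big\{\frac{(2k\delta\log n)^3}{nb^k}\Big\}^{j/2}A_j(b,x)+O\big(n^{-c}(nb^k)^{-J/2}\big).\tag{30}$$

*Here $A_0(b,x)=P[\ell(M_n^G-d_n)\le x]$, the $A_j$ are the Edgeworth coefficients defined at (26), and $A_j=0$ for odd $j$. As $n\to\infty$, $A_j(b,x)\to a_j(x)$ uniformly in $x$, where*

$$\sum_{j\ge0}a_j(x)z^j=\exp\Big\{-2e^{-x}\int_{[0,1]^k}\cosh\Big(\frac{\kappa z}{6f(y)^{1/2}}\Big)dy\Big\}.$$

*If the absolute values are omitted from $M_n$ and $M_n^G$, then (30) holds with the one-sided coefficients. Their limits are given by (27) with $\mathcal S=\{1\}$, and the odd ones need not vanish.*

The case $J=0$ recovers (3) for $w\in C^1$ in the range $\delta<1/k$ known from [14]. For $J\ge1$ the theorem allows only the last coefficient in (30) to be replaced by its limit, since no rate is asserted in Lemma 6.

To obtain Theorem 1, take $J=2$ and note that

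$$a_2(x)=-\frac{\kappa^2I}{36}e^{-x}e^{-2e^{-x}},\qquad\max_x2e^{-x}e^{-2e^{-x}}=\frac1e .$$

For its last assertion, (6), (11) and monotonicity show that the distribution functions of $M(G)$ and $M(U)$ differ by $O(\ell^3(b+b^{k/2}))$. This is $o(\ell^6/N)$ when $N(b+b^{k/2})$ is bounded.

When the bias is small enough, the deviation may be measured from $f$ itself.

**COROLLARY.** *Under the conditions of Theorem 2, suppose that $\sup_{[0,1]^k}|Ef_n-f|=O(b^l)$ with $2l\delta>(J+1)(1-k\delta)$. Then Theorem 2 remains true, with the same coefficients, when $Ef_n$ is replaced by $f$ in (2).*

Indeed, the normalized bias is $O(N^{1/2}b^l)=O(n^{-c}N^{-J/2})$. If $\beta$ is taken close enough to $Jk/(2m)$, this is $O(\tau)$, and the last step in the proof of Lemma 5 absorbs it.

We note finally that the accuracy in Theorem 1 cannot be reached by bounding the distance between the two fields, as is done in [5], [14] and [15]. Let $\kappa\ne0$ and $m>3k/2$. By Theorem 2 with $J=1$, the distribution functions of the one-sided maxima differ by the exact order $\ell^3N^{-1/2}$. If some coupling has $\|Y-G\|\le\eta_n$ outside an event of probability $o(\ell^3N^{-1/2})$, then (11) forces $\eta_n\ge cN^{-1/2}\log n$. The smaller error in (4) comes from cancellation between positive and negative deviations.
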